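# Trimmed sample means for robust linear regression with arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for robust regression usually rest on a small-ball or moment condition on the covariates. We ask what the trimmed min-max estimator of Oliveira and Resende achieves when all such conditions are dropped. Consider a linear model with $d$ parameters, $n$ observations, conditional noise variance at most $\sigma^2$ and adversarial contamination at level $\varepsilon$. We show that, with probability $1-\alpha$, the squared prediction error of this estimator, capped at $\sigma^2$, averages at most $C\sigma^2\big((d+\ln(1/\alpha))/n+\varepsilon\big)$, whatever the law of the covariates. This rate is minimax for each nondegenerate design separately. For misspecified models, a clipped variant attains the same rate in excess risk. This removes the factor $\ln(n/d)$ from the distribution-free bound of Mourtada, Vaškevičius and Zhivotovskiy, and extends that bound to contaminated data. Both results come from a new localization argument for clipped linear functions, which is valid under every probability measure and loses no logarithm.

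## 1 Introduction

Least squares is the standard way of fitting a linear model, and it asks very little of the covariates. If the model has $d$ parameters and the noise has variance $\sigma^2$, its expected in-sample squared error is at most $\sigma^2d/n$ for any design at all. On the other hand, one outlier can move the fit arbitrarily far, and heavy-tailed noise leads to poor confidence bounds [3].

There are now many estimators that repair one or both of these defects [1, 15, 12, 20]. Their analysis, however, requires assumptions on the law $P_{\mathbf X}$ of the covariates. The mildest one in common use is Mendelson's small-ball condition [17], which amounts to
$$\|h\|_{L^2(P_{\mathbf X})}\le\theta_0\,\|h\|_{L^1(P_{\mathbf X})}\quad\text{for all linear functions }h. \tag{1}$$
The constant $\theta_0$ is large when the model contains a rare category or a localized basis function. It is not even defined when the covariates lack second moments.

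### 1.1 The trimmed min-max estimator

Take points $z_{1:n}$, a real function $g$ and an integer $1\le k<n/2$. Let $g_{(1)}\le\dots\le g_{(n)}$ be the ordered values of $g(z_1),\dots,g(z_n)$. The trimmed mean is
$$\widehat T_{n,k}(g,z_{1:n}):=\frac1{n-2k}\sum_{i=k+1}^{n-k}g_{(i)}.$$
Write $\ell_f(x,y):=(f(x)-y)^2$. Given a class $\mathcal F$ and a contaminated sample $Z^\varepsilon_{1:n}$, Oliveira and Resende [20] estimate the best predictor in $\mathcal F$ by a minimizer of
$$\Delta(f):=\sup_{g\in\mathcal F}\widehat T_{n,k}(\ell_f-\ell_g,Z^\varepsilon_{1:n})\qquad(f\in\mathcal F). \tag{2}$$
They take $k$ of order $\varepsilon n+\ln(1/\alpha)$. Their $L^2$ error bound is proportional to $\theta_0^2$, and it requires $k/n\le c\,\theta_0^{-2}$.

They also explain why a restriction of this kind is unavoidable [20, Remark 8 and Appendix F]. In their example the covariates vanish outside a rare event, and the adversary erases every observation in that event. The $L^2$ error of any method is then unbounded. Yet the damage is confined: predictions are wrong only on a set of probability smaller than $\varepsilon$.

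Is this the only thing that can go wrong? In other words, is the estimator (2) accurate outside a set of probability of order $(d+k)/n$ *for every design*? We have not seen this question raised. The present paper answers it affirmatively.

### 1.2 This work

#### 1.2.1 Well-specified regression

Suppose that the regression function $f^\star$ is linear and that the conditional variance of the noise is at most $\sigma^2$. Theorem 3.1 shows that the estimator $\widehat f$ of [20], with the trimming level chosen there, satisfies
$$P_{\mathbf X}\big[(\widehat f-f^\star)^2\wedge\sigma^2\big]\le C\sigma^2\left(\frac{d+\ln(1/\alpha)}{n}+\varepsilon\right) \tag{3}$$
with probability at least $1-\alpha$. The constant $C$ is absolute, and nothing is assumed about $P_{\mathbf X}$.

Theorem 3.2 gives a matching lower bound for each design that puts no mass on proper linear subspaces. Thus all these designs have the same minimax rate, and one estimator attains it without knowing $P_{\mathbf X}$ or $\sigma$. When (1) does hold, (3) improves the factor $\theta_0^2$ to $\theta_0$, which is sharp in this model.

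#### 1.2.2 Misspecified regression

Next we assume only that $\mathbb E[Y^2\mid X]\le B^2$, and compete with the best linear predictor. The best high-probability bound on the excess risk that we know of is of order $B^2(d\ln(n/d)+\ln(1/\alpha))/n$, for uncontaminated data [19]. Theorem 4.1 obtains the optimal order
$$B^2\left(\frac{d+\ln(1/\alpha)}{n}+\varepsilon\right)$$
with a clipped variant of (2) that depends on neither $\alpha$ nor $\varepsilon$.

#### 1.2.3 A substitute for the small-ball condition

Our main tool is Theorem 5.1. A special case says that, for an i.i.d. sample from any distribution $Q$ on $\mathbb R^d$, with probability at least $1-\alpha$,
$$Q(h^2\wedge1)\le\frac2n\sum_{i=1}^n\big(h(X_i)^2\wedge1\big)+C\,\frac{d+\ln(1/\alpha)}n\quad\text{for all linear }h. \tag{4}$$
Vapnik–Chervonenkis theory gives (4) with $d\ln(n/d)$ in place of $d$. We remove the logarithm by covering the relevant sets of functions with random ellipsoids, built from an auxiliary sample.

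### 1.3 More background

Min-max estimators based on loss differences appear in Audibert and Catoni [1], who use soft truncation. Median-of-means versions are due to Lugosi and Mendelson [15] and to Lecué and Lerasle [12]. After [20], El Hanchi, Maddison and Erdogdu [8] proved that a variant of the min-max procedure is minimax for the quantile risk when the covariates have fourth moments. Li and Neykov [14] recently obtained minimax rates for star-shaped classes under adversarial contamination and bounded conditional noise variance, assuming a Bernstein-type condition on the increments of the class. These upper bounds all restrict the design.

Distribution-free regression has a separate literature. Clipped least squares is analyzed in [10, Chapter 11]. The predictor of Forster and Warmuth [9] has expected excess risk of order $d/n$, but Mourtada, Vaškevičius and Zhivotovskiy [19] showed that it can fail with constant probability. The $\rho$-estimators of Baraud, Birgé and Sart [2] allow arbitrary designs and use a Hellinger loss, which for Gaussian noise is equivalent to the loss in (3) divided by $\sigma^2$. They need a model for the noise density, and their bounds for linear classes contain a logarithmic factor. Chen, Koehler, Moitra and Yau [4] treat general designs when only the responses are corrupted, at random locations.

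Our proofs borrow several ideas. Conditioning a random sample to avoid a small set is the method of Clarkson and Shor [5]. The leave-one-out identity for leverages is used in [9, 7, 18, 19]. Clarkson, Wang and Woodruff [6] use leverage scores to locate the large coordinates of vectors in a subspace, in work on sketching for truncated losses. The passage from trimming to truncation by counting large values follows [16, 20]. As far as we know, the resulting inequality (4) is new.

### 1.4 Organization

Section 2 fixes notation. Sections 3 and 4 state and discuss the results for well-specified and misspecified models. Section 5 contains the main proofs. The appendices prove two lemmata, record the classical inequalities we use, and establish the lower bound.

## 2 Notation and terminology

### 2.1 Basics

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We make no attempt to optimize them. For $M>0$, let $\tau_M(u):=(u\wedge M)\vee(-M)$, and write $\tau:=\tau_1$.

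We denote by $V$ the space of linear functions on $\mathbb R^d$. Since designs are arbitrary, our results also apply to the span of any $d$ measurable functions on any space.

### 2.2 Probabilities, samples and contamination

$P$ denotes the law of $Z=(X,Y)\in\mathbb R^d\times\mathbb R$, and $P_{\mathbf X}$ is the law of $X$, called the design. We write $Pg$ for the integral of $g$. The empirical measure of an i.i.d. sample $Z_{1:n}$ from $P$ is $\widehat P_n$.

A random sequence $Z^\varepsilon_{1:n}$ is an *$\varepsilon$-contaminated sample* from $P$ if it differs from such a $Z_{1:n}$ in at most $\varepsilon n$ positions. The changes may affect both coordinates and may depend on the whole sample. Our upper bounds hold on measurable events determined by the clean sample. All processes indexed by $V$ below are continuous, so their suprema can be taken over countable sets.

### 2.3 The clipped metric and leverages

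For a probability measure $Q$ on $\mathbb R^d$, define
$$\rho_Q(h):=\big(Q(h^2\wedge1)\big)^{1/2},\qquad \mathcal B_Q(r):=\{h\in V:\rho_Q(h)\le r\}.$$
The functional $\rho_Q$ obeys the triangle inequality. Its balls are star-shaped, but they need not be convex or bounded.

Given a possibly empty sequence $a=(a_1,\dots,a_m)$ in $\mathbb R^d$, let
$$\|h\|_a^2:=\sum_{j=1}^mh(a_j)^2,\qquad\lambda_a(x):=\sup\{h(x)^2:h\in V,\ \|h\|_a\le1\}.$$
The *leverage* $\lambda_a$ is a quadratic form on the span of the $a_j$, and it is infinite off that span.

Given $x_1,\dots,x_{m+1}$, consider the orthogonal projector onto $\{(h(x_i))_{i\le m+1}:h\in V\}$. Its $j$-th diagonal entry is
$$H_j=\sup_{h\in V}\frac{h(x_j)^2}{\sum_ih(x_i)^2}=\frac{\lambda}{1+\lambda},$$
where $\lambda$ is the leverage of $x_j$ with respect to the other points. Here $0/0=0$ and $\infty/\infty=1$. The $H_j$ add up to the rank of the projector. By exchangeability, if $a_1,\dots,a_m$ are i.i.d. from $Q$, then
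$$\mathbb E\,Q\!\left(\frac{\lambda_a}{1+\lambda_a}\right)\le\frac d{m+1}. \tag{5}$$
Equality holds if $m+1$ independent draws from $Q$ span $\mathbb R^d$ almost surely.

## 3 Well-specified regression via trimmed means

**Problem 1** (Regression with arbitrary design). For $\mathcal F\subset V$ and $\sigma>0$, let $\mathcal P(\mathcal F,\sigma)$ be the set of laws $P$ under which
$$Y=f^\star(X)+\xi,\qquad f^\star\in\mathcal F,\qquad\mathbb E[\xi\mid X]=0,\qquad\mathbb E[\xi^2\mid X]\le\sigma^2.$$
From an $\varepsilon$-contaminated sample, construct $\widehat f$ such that, for every $P\in\mathcal P(\mathcal F,\sigma)$,
$$\mathbb P\Big\{P_{\mathbf X}\big[(\widehat f-f^\star)^2\wedge\sigma^2\big]\le\sigma^2\Phi\Big\}\ge1-\alpha,$$
with $\Phi=\Phi(n,d,\alpha,\varepsilon)$ as small as possible.

The event above says two things. The set where $|\widehat f-f^\star|>\sigma$ has probability at most $\Phi$, and the squared $L^2$ error outside that set is at most $\sigma^2\Phi$. The example recalled in §1.1 shows that an exceptional set must be allowed. The noise may be asymmetric and may depend on $X$, and $\mathcal F$ need not be convex.

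**Theorem 3.1** (Proof in §5.2). *In the setting of Problem 1, let $k$ be an integer with*
$$\tfrac32\lfloor\varepsilon n\rfloor\vee\ln\tfrac2\alpha\le k<\tfrac n2 .$$
*With probability at least $1-\alpha$, every $\widehat f\in\mathcal F$ with $\Delta(\widehat f)\le\inf_{\mathcal F}\Delta+\sigma^2/n$ satisfies*
$$P_{\mathbf X}\big[(\widehat f-f^\star)^2\wedge\sigma^2\big]\le\sigma^2\Phi,\qquad\Phi:=C\,\frac{d+k}n .$$
*In particular, this holds for every minimizer of (2).*

The trimming level of [20, Theorem 5.1] is $k=\lfloor\varepsilon n\rfloor+\big(\lceil\ln(3/\alpha)\rceil\vee\lceil\varepsilon n/2\rceil\big)$. If it is below $n/2$, the theorem applies and gives (3). Otherwise (3) is trivial for any estimator.

The next result shows that knowing the design would not improve the rate. Call $Q$ *nondegenerate* if $Q\{h=0\}=0$ for every nonzero $h\in V$.

**Theorem 3.2** (Proof in Appendix C). *Let $Q$ be nondegenerate, $n\ge d$, $0\le\varepsilon<1/2$ and $0<\alpha\le1/100$. Let $\widehat f$ be any estimator, not necessarily with values in $V$. There exist $P\in\mathcal P(V,\sigma)$ with $P_{\mathbf X}=Q$, and an $\varepsilon$-contaminated sample from $P$, such that with probability greater than $\alpha$,*
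$$Q\big[(\widehat f-f^\star)^2\wedge\sigma^2\big]\ge c\,\sigma^2\left\{\left(\frac{d+\ln(1/\alpha)}n+\varepsilon\right)\wedge1\right\}.$$

The small-ball condition is now needed only to extrapolate into the exceptional set.

**Corollary 3.3.** *Suppose in addition that $X$ is square integrable, that (1) holds, and that $\Phi\le1/(4\theta_0^2)$. On the event of Theorem 3.1,*
$$\|\widehat f-f^\star\|_{L^2(P_{\mathbf X})}\le2\theta_0\,\sigma\sqrt\Phi .$$

*Proof.* Let $h=\widehat f-f^\star$, and split its $L^1$ norm according to whether $|h|\le\sigma$. Cauchy–Schwarz gives
$$\theta_0^{-1}\|h\|_{L^2}\le\|h\|_{L^1}\le\sigma\sqrt\Phi+\|h\|_{L^2}\sqrt\Phi .$$
Rearranging finishes the proof. ∎

Under these assumptions, [20, Theorem 5.1] gives a bound of order $\theta_0^2\sigma\sqrt\Phi$. That theorem also covers general convex classes and exploits higher moments, so it is not contained in ours.

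**Remark 1** (The factor $\theta_0$ is sharp). Let $d=1$ and $\theta\ge1$. Let $X$ equal $\eta^{-1/2}$ with probability $\eta$, and $1/\theta$ otherwise. As $\eta\to0$, the constant in (1) tends to $\sqrt{1+\theta^2}$. Every $h\in V$ satisfies $P_{\mathbf X}(h^2\wedge\sigma^2)\le\theta^{-2}\|h\|_{L^2}^2+\eta\sigma^2$. For small $\eta$, Theorem 3.2 therefore matches Corollary 3.3, with $k$ as in [20], up to a constant.

**Remark 2** (Sparse regression). Suppose that $\mathcal F$ lies in a union of $N$ spaces $V_j$ of dimension at most $d$. The two events used in §5.2 can be imposed on every $V_j+\mathbb Rf^\star$ by a union bound. Hence Theorem 3.1 remains true if also $k\ge\ln(2N/\alpha)$. For $s$-sparse predictors in $\mathbb R^D$ this gives the rate $(s\ln(eD/s)+\ln(1/\alpha))/n+\varepsilon$, with no restricted eigenvalue condition.

## 4 Quadratic risk minimization with arbitrary design

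We now drop the assumption that the regression function is linear. Let $R_P(f):=P\ell_f\in[0,\infty]$. For $\varepsilon=0$ and $\mathcal F=V$, the following is the setting of [19].

**Problem 2** (Distribution-free excess risk). One is given a nonempty convex set $\mathcal F\subset V$ and a number $B>0$. From an $\varepsilon$-contaminated sample, construct a predictor $\widehat f$ such that, for every $P$ with $\mathbb E[Y^2\mid X]\le B^2$,
$$\mathbb P\Big\{R_P(\widehat f)-\inf_{f\in\mathcal F}R_P(f)\le B^2\Phi\Big\}\ge1-\alpha,$$
with $\Phi$ as small as possible.

It is shown in [19] that $\widehat f$ must be allowed to be nonlinear. We modify (2) in three ways. Predictions are clipped. The two players are treated asymmetrically, which offsets the loss of convexity caused by clipping. Finally, since the scale $B$ is known, we truncate loss differences at a fixed level instead of trimming them. With $M:=10^6$, let
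$$D_{f,g}:=\ell_{\tau_{2B}\circ f}-\ell_{\tau_{2B}\circ g}-\tfrac34\big(\tau_{2B}\circ f-\tau_B\circ f\big)^2,\qquad \widehat U(f,g):=\frac1n\sum_{i=1}^n\tau_{MB^2}\big(D_{f,g}(Z_i^\varepsilon)\big).$$

**Theorem 4.1** (Proof in §5.3). *In the setting of Problem 2, let $\widetilde f\in\mathcal F$ minimize $f\mapsto\sup_{g\in\mathcal F}\widehat U(f,g)$ to within $B^2/n$, and set $\widehat f:=\tau_B\circ\widetilde f$. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$R_P(\widehat f)-\inf_{f\in\mathcal F}R_P(f)\le CB^2\left(\frac{d+\ln(1/\alpha)}n+\varepsilon\right).$$

Compared with [19], the theorem removes the factor $\ln(n/d)$, allows adversarial contamination, and uses one estimator for all $\alpha$ and $\varepsilon$.

For $\mathcal F=V$, all three terms are necessary as long as their sum is at most one. The term $d/n$ is the classical lower bound for linear aggregation [21]. The other two follow from the first step of Appendix C with a constant nonzero design, where $\mathbb E[Y^2\mid X]\le2$.

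**Remark 3.** We do not know how to compute either of our estimators in polynomial time. Nor do we claim that the unmodified estimator (2), followed by clipping, satisfies Theorem 4.1.

## 5 Proofs

### 5.1 Clipped linear functions: a master theorem

Let $L(z)\ge0$ and $\varphi(z,u)$ be measurable functions of $z=(x,y)$ and $u\in\mathbb R$. We call $\varphi$ *$L$-regular* if, for every $z$, the map $\varphi(z,\cdot)$ vanishes at $0$ and has both Lipschitz constant and total variation at most $L(z)$. We write $\varphi_h(z):=\varphi(z,h(x))$, so that
$$|\varphi_h(z)|\le L(z)\,\big(|h(x)|\wedge1\big). \tag{6}$$

**Theorem 5.1** (Master theorem for clipped linear functions). *Let $Z_{1:n}$ be i.i.d. from $P$. Let $\varphi$ be $L$-regular, with $|\varphi|\le M$ and $\mathbb E[L(Z)^2\mid X]\le s^2$ for some $M,s>0$. For all $\gamma,w>0$, with probability at least $1-e^{-w}$,*
$$\forall h\in V:\qquad\big|(\widehat P_n-P)\varphi_h\big|\le\gamma\,\rho_{P_{\mathbf X}}(h)^2+C\left(\frac{s^2}\gamma+M\right)\frac{d+w}n .$$

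Taking $\varphi(z,u)=u^2\wedge1$, $L=2$ and $\gamma=1/2$ gives (4).

The analogue of (4) for the indicators of $\{|h|>1\}$ is false. If $X$ is uniform on the unit circle, some such set has probability of order $(\ln n)/n$ and misses the sample. Thus finite VC dimension alone cannot yield the theorem. The proof uses the fact that $\rho_Q(h)$ also controls the small values of $h$.

*Proof of Theorem 5.1.* We first introduce the sets on which we apply concentration. Fix a probability measure $Q$, a radius $r>0$ and a number $t\ge1$. Call a finite sequence $a$ *admissible* if
$$Q(\lambda_a\wedge1)\le8r^2\left(1+\frac dt\right). \tag{7}$$
Its *cell* is $\mathcal C_a:=\{h\in\mathcal B_Q(r):\|h\|_a^2\le16t\}$.

The first lemma says that, for the purposes of a union bound, $\mathcal B_Q(r)$ consists of $e^{4t}$ cells. This number does not depend on $r$, which is why no logarithm appears.

**Lemma 5.2** (Covering lemma; proof in Appendix A). *Let $\mathcal D\subset\mathcal B_Q(r)$ be countable, and let $(\Omega_h)_{h\in\mathcal D}$ be events in some probability space. Then*
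$$\mathbb P\Big(\bigcup_{h\in\mathcal D}\Omega_h\Big)\le e^{4t}\sup_{a\text{ admissible}}\mathbb P\Big(\bigcup_{h\in\mathcal D\cap\mathcal C_a}\Omega_h\Big).$$

The second lemma bounds the empirical process on one cell. We allow different distributions because §5.2 applies it conditionally on the design.

**Lemma 5.3** (Cell lemma; proof in Appendix A). *Let $Z_1,\dots,Z_n$ be independent, and let $Q$ be the average of the laws of the $X_i$. Let $\varphi$ be bounded and $L$-regular, with $\mathbb E[L(Z_i)^2\mid X_i]\le s^2$ for all $i$. Assume one of the following:*

1. *$t\ge d$;*
2. *the $X_i$ are deterministic and $t\ge nr^2$.*

*Then, for every admissible $a$,*
$$W_a:=\sup_{h\in\mathcal C_a}\Big|\sum_{i=1}^n\big(\varphi_h(Z_i)-\mathbb E\varphi_h(Z_i)\big)\Big|\quad\text{satisfies}\quad\mathbb EW_a\le Csr\sqrt{n(d+t)}.$$

To prove the theorem, take $Q=P_{\mathbf X}$ and $t\ge d$. The summands in $W_a$ are bounded by $2M$. By (6), their variances add up to at most $ns^2r^2$. Lemma 5.3 and the first bound in Theorem B.1 show that
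$$W_a\le C\big(sr\sqrt{nt}+Mt\big)$$
outside an event of probability $e^{-5t}$. By Lemma 5.2, there is an absolute constant $C_0\ge1$ such that, with probability at least $1-e^{-t}$,
$$\sup_{h\in\mathcal B_Q(r)}\big|(\widehat P_n-P)\varphi_h\big|\le C_0\Big(sr\sqrt{\frac tn}+\frac{Mt}n\Big)\le\frac{\gamma r^2}4+\frac{C_0^2Kt}n, \tag{8}$$
where $K:=s^2/\gamma+M$.

For each $j\ge1$, apply (8) with
$$t_j:=2^j(d+w),\qquad r_j^2:=\frac{4C_0^2Kt_j}{\gamma n}.$$
The right-hand side becomes $\gamma r_j^2/2$, and the failure probabilities add up to at most $e^{-w}$.

Given $h$, take the least $j$ with $\rho_Q(h)\le r_j$. If $j\ge2$, the bound is $\gamma r_{j-1}^2\le\gamma\rho_Q(h)^2$. If $j=1$, it is $4C_0^2K(d+w)/n$. ∎

### 5.2 Bounds for the trimmed estimator

*Proof of Theorem 3.1.* We first bound the error at the clean design points. Condition on $X_{1:n}$, and let $Q$ be their empirical measure. The noises $\xi_i$ are then independent and centered, with variances at most $\sigma^2$.

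Let $c_0\in(0,1)$ be an absolute constant to be chosen, and set
$$s:=c_0\sqrt{\frac k{d+k}},\qquad b:=\frac\sigma s\ge\sigma .$$
Until the final step, we divide all responses and all functions in $\mathcal F$ by $b$. The noise variances are then at most $s^2$, and the optimization tolerance is at most $1/n$. Fix $r$ and $t$ by $nr^2=t=15k$.

**First step: control the truncated multiplier terms.** Let
$$\varphi(z,u):=\tau\big((y-f^\star(x))\,\tau(u)\big).$$
We claim that, with probability at least $1-e^{-k}$,
$$\forall h\in\mathcal B_Q(r):\qquad\sum_{i=1}^n\varphi_h(Z_i)\le\frac k3\quad\text{and}\quad\sum_{i=1}^n\varphi_h(Z_i)^2\le\frac k3. \tag{9}$$

Both $\varphi$ and $\varphi^2$ are bounded by $1$, and both are $L$-regular with $L(z)=2|y-f^\star(x)|$. Recall that $\mathbb E\xi_i=0$, and note that $|\tau(u)-u|\le u^2$ and $\tau(u)^4\le\tau(u)^2\le u^2$. Hence, for either sum in (9), the absolute value of the mean and the variance are each at most
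$$s^2\sum_{i=1}^n\tau(h(X_i))^2\le15c_0^2k.$$
For either function, case 2 of Lemma 5.3 gives
$$\mathbb EW_a\le Cs\sqrt{k(d+k)}=Cc_0k.$$

Apply the second bound in Theorem B.1 with $M=2$ and $u=k/8$. Its variance parameter satisfies $v\le Cc_0k$, so $u/v$ is as large as we like when $c_0$ is small. We can therefore fix $c_0$ so that $15c_0^2\le1/12$, $\mathbb EW_a\le k/8$ and
$$\mathbb P\{W_a>k/4\}\le e^{-62k}\quad\text{for every admissible }a.$$
By Lemma 5.2, (9) fails with probability at most $2e^{60k}e^{-62k}\le e^{-k}$. From now on, assume that (9) holds.

**Second step: pass from truncation to trimming.** Fix $h\in\mathcal B_Q(r)$ and write
$$v_i:=(\ell_{f^\star+h}-\ell_{f^\star})(Z_i^\varepsilon),\qquad w_i:=\tau(h(X_i))^2-2\varphi_h(Z_i)\le3 .$$
Call $i$ *good* if $Z_i^\varepsilon=Z_i$ and $|\xi_i\,\tau(h(X_i))|\le1$. By (9), at most $\lfloor\varepsilon n\rfloor+k/3\le k$ indices are not good.

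For good $i$ we have $v_i\ge w_i$. Indeed, let $u=h(X_i)$, so that $v_i=u^2-2\xi_iu$. If $|u|\le1$, then $v_i=w_i$. If $u>1$, then $|\xi_i|\le1$ and
$$v_i-w_i=(u-1)(u+1-2\xi_i)\ge0 .$$
The case $u<-1$ is symmetric.

At least $j$ of the $j+k$ smallest $v_i$ have good indices. Hence the order statistics satisfy $v_{(j+k)}\ge w_{(j)}$. Define
$$A(h):=(n-2k)\,\widehat T_{n,k}(\ell_{f^\star+h}-\ell_{f^\star},Z_{1:n}^\varepsilon)\qquad(h\in V).$$
Summing over $j\le n-2k$ and using (9), we obtain
$$\forall h\in\mathcal B_Q(r):\qquad A(h)\ge\sum_{i=1}^nw_i-6k\ge n\rho_Q(h)^2-7k. \tag{10}$$

**Third step: localize.** This is the usual scaling argument, as in [20, Lemma E.1]. Let $h\in V\setminus\mathcal B_Q(r)$. By continuity, there is $\theta\in(0,1)$ with $\rho_Q(\theta h)=r$. At every point, contaminated or not,
$$\ell_{f^\star+h}-\ell_{f^\star}\ge\theta^{-1}\big(\ell_{f^\star+\theta h}-\ell_{f^\star}\big).$$
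The trimmed mean is monotone and homogeneous, so (10) gives $A(h)\ge\theta^{-1}A(\theta h)\ge8k$.

In particular, $A\ge-7k$ on all of $V$. As the trimmed mean is odd, this implies $(n-2k)\Delta(f^\star)\le7k$. For $\widehat h:=\widehat f-f^\star$ we deduce
$$A(\widehat h)\le(n-2k)\Delta(\widehat f)\le(n-2k)\Big(\Delta(f^\star)+\frac1n\Big)<8k .$$
Therefore $\widehat h\in\mathcal B_Q(r)$.

**Final step: return to the population.** In the original units, we have shown that
$$\sum_{i=1}^n\big(\widehat h(X_i)^2\wedge\sigma^2\big)\le\sum_{i=1}^n\big(\widehat h(X_i)^2\wedge b^2\big)\le15kb^2=\frac{15\,\sigma^2(d+k)}{c_0^2}.$$
This holds with probability at least $1-e^{-k}$ given the design, and hence also unconditionally. With probability at least $1-e^{-k}$, inequality (4) holds for $P_{\mathbf X}$ with $k$ in place of $\ln(1/\alpha)$. Applying it to $\widehat h/\sigma$ proves the theorem, since $2e^{-k}\le\alpha$. ∎

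### 5.3 Bounds for the excess risk

*Proof of Theorem 4.1.* By scaling, take $B=1$. Then $\eta(X):=\mathbb E[Y\mid X]$ lies in $[-1,1]$. Define
$$\overline R(f):=R_P(\tau_2\circ f),\qquad S(f):=P_{\mathbf X}(\tau_2\circ f-\tau_1\circ f)^2 .$$
Since $|\eta|\le1$, we have
$$\overline R(f)\le R_P(f),\qquad R_P(\tau_1\circ f)\le\overline R(f)-S(f),\qquad P_{\mathbf X}\{|f|>2\}\le S(f).$$
Thus $S(f)$ bounds the probability of the region where clipping destroys convexity, and the final clipping lowers the risk by at least $S(f)$. The proof plays these two facts against each other.

Set
$$J:=\inf_{f\in\mathcal F}\Big(\overline R(f)-\tfrac14S(f)\Big),\qquad\mathcal E(f):=\overline R(f)-\tfrac14S(f)-J\ge0 .$$
Then $J\le\inf_{\mathcal F}R_P$, and for all $f,g\in\mathcal F$,
$$R_P(\tau_1\circ f)-\inf_{\mathcal F}R_P\le\mathcal E(f)-\tfrac34S(f), \tag{11}$$
$$PD_{f,g}=\mathcal E(f)-\mathcal E(g)-\tfrac12S(f)-\tfrac14S(g). \tag{12}$$
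Fix a deterministic $f_0\in\mathcal F$ with $\mathcal E(f_0)\le1/n$, and let
$$\Gamma(f):=\mathcal E(f)+\mathcal E(f_0)+S(f)+S(f_0).$$

**First step: a curvature bound.** Let $f\in\mathcal F$, $h=f-f_0$ and $\rho=\rho_{P_{\mathbf X}}$. Where $|f|\vee|f_0|\le2$ there is no clipping, and the parallelogram identity applies. The complement has probability at most $S(f)+S(f_0)$, and $0\le(\tau_2(u)-\eta)^2\le9$ for all $u$. Since $\mathcal F$ is convex,
$$J\le\overline R\Big(\frac{f+f_0}2\Big)\le\frac{\overline R(f)+\overline R(f_0)}2-\frac{\rho(h)^2}4+\Big(9+\frac14\Big)\big(S(f)+S(f_0)\big).$$
Substituting $\overline R=J+\mathcal E+S/4$ gives
$$\rho(f-f_0)^2\le38\,\Gamma(f). \tag{13}$$

**Second step: uniform estimates.** Let $w:=\ln(4/\alpha)$. We claim that, with probability at least $1-\alpha$, for all $f\in\mathcal F$,
$$\big|\widehat U(f,f_0)-PD_{f,f_0}\big|\vee\big|\widehat U(f_0,f)-PD_{f_0,f}\big|\le\frac{\Gamma(f)}8+\zeta, \tag{14}$$
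where $\zeta:=C\big((d+w)/n+\varepsilon\big)\ge1/n$.

Let $D$ be either $D_{f,f_0}$ or $D_{f_0,f}$, and let $D_0:=D_{f_0,f_0}$. Then $|D_0|\le1$ and $PD_0^2\le S(f_0)$. In each case we can write $D=D_0+\psi_h$, where $\psi(z,\cdot)$ vanishes at $0$, is $(6+2|y|)$-Lipschitz, and is locally constant outside an interval of length $4$. So $\psi$ is $L$-regular with $L(z)=24+8|y|$, and $\mathbb E[L^2\mid X]\le32^2$.

There are four sources of error.

- *Contamination* changes $\widehat U$ by at most $2M\varepsilon$.
- *Truncation bias.* By (6) and (13), $PD^2\le2S(f_0)+2\cdot32^2\rho(h)^2\le8\cdot10^4\,\Gamma(f)$. Hence $|P\tau_M(D)-PD|\le PD^2/(4M)\le\Gamma(f)/24$.
- *Fluctuations of $\tau_M(D)-D_0$.* The function $\varphi:=\tau_M(D_0+\psi)-D_0$ is $L$-regular and bounded by $M+1$. Apply Theorem 5.1 with $\gamma=1/(24\cdot38)$, and then (13). With probability at least $1-e^{-w}$, we get $|(\widehat P_n-P)\varphi_h|\le\Gamma(f)/24+C(d+w)/n$ for all $f$.
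- *Fluctuations of $D_0$.* By Bernstein's inequality, $|(\widehat P_n-P)D_0|\le S(f_0)/24+Cw/n$ with probability at least $1-2e^{-w}$.

The third item is used once for each choice of $D$. The total failure probability is therefore at most $4e^{-w}=\alpha$, and (14) follows.

**Final step: compare the two players.** By (12) and (14),
$$\sup_{g\in\mathcal F}\widehat U(f_0,g)\le-\tfrac38S(f_0)+\tfrac98\mathcal E(f_0)+\zeta,$$
$$\widehat U(\widetilde f,f_0)\ge\tfrac78\mathcal E(\widetilde f)-\tfrac58S(\widetilde f)-\tfrac38S(f_0)-\tfrac98\mathcal E(f_0)-\zeta .$$
The definition of $\widetilde f$ gives $\widehat U(\widetilde f,f_0)\le\sup_g\widehat U(f_0,g)+1/n$. The terms in $S(f_0)$ cancel, leaving
$$\tfrac78\mathcal E(\widetilde f)-\tfrac58S(\widetilde f)\le6\zeta .$$
Since $5/7<3/4$, we conclude that $\mathcal E(\widetilde f)-\frac34S(\widetilde f)\le7\zeta$. Inequality (11) finishes the proof. ∎

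## Appendix A. Proofs of the covering and cell lemmata

*Proof of Lemma 5.2.* If $r^2>1/2$, the empty sequence is admissible and its cell is all of $\mathcal B_Q(r)$. So assume $r^2\le1/2$.

Let $m:=\lceil t/r^2\rceil$, so that $t\le mr^2\le2t$. Draw $a_1,\dots,a_m$ independently from $Q$, and independently of the events $\Omega_h$. We claim that
$$\forall h\in\mathcal B_Q(r):\qquad\mathbb P_a\{a\text{ is admissible and }h\in\mathcal C_a\}\ge e^{-4t}. \tag{15}$$

Fix $h$ and let $E:=\{|h|>1\}$. Then $Q(E)\le r^2$. Since $1-u\ge4^{-u}$ on $[0,1/2]$, the sequence $a$ avoids $E$ with probability at least
$$(1-r^2)^m\ge16^{-t}.$$
Given this event, the $a_j$ are i.i.d. from $Q':=Q(\,\cdot\mid E^c)$. Write $\mathbb E'$ for the conditional expectation. We have $Q'h^2\le2r^2$. Inequality (5) holds for every measure, and in particular for $Q'$. Using also $\lambda\wedge1\le2\lambda/(1+\lambda)$, we get
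$$\mathbb E'\|h\|_a^2\le2mr^2\le4t,\qquad\mathbb E'\,Q'(\lambda_a\wedge1)\le\frac{2d}{m+1}\le\frac{2dr^2}t .$$
By Markov's inequality, with conditional probability at least $1/2$ we have both $\|h\|_a^2\le16t$ and $Q'(\lambda_a\wedge1)\le8dr^2/t$. In that case
$$Q(\lambda_a\wedge1)\le Q(E)+Q'(\lambda_a\wedge1)\le r^2+\frac{8dr^2}t,$$
so $a$ is admissible. As $\frac12\,16^{-t}\ge e^{-4t}$ for $t\ge1$, this proves (15).

For each outcome in $\bigcup_h\Omega_h$, choose one $h$ for which $\Omega_h$ occurs and apply (15) to it. Fubini's theorem gives
$$e^{-4t}\,\mathbb P\Big(\bigcup_{h\in\mathcal D}\Omega_h\Big)\le\mathbb E_a\Big[\mathbf 1\{a\text{ admissible}\}\;\mathbb P\Big(\bigcup_{h\in\mathcal D\cap\mathcal C_a}\Omega_h\Big)\Big],$$
which implies the lemma. ∎

*Proof of Lemma 5.3.* Let $\epsilon_i$ be independent random signs and $L_i:=L(Z_i)$. By symmetrization, it suffices to bound
$$\mathbb E\sup_{h\in\mathcal C_a}\Big|\sum_{i=1}^n\epsilon_i\varphi_h(Z_i)\Big|.$$
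We split the sum between $I:=\{i:\lambda_a(X_i)\le1\}$ and its complement.

*Points of small leverage.* For $i\in I$, the vector $X_i$ lies in the span of $a$, where $\lambda_a$ is a quadratic form. On that span, $|h(x)|\le4\sqrt{t\,\lambda_a(x)}$ for all $h\in\mathcal C_a$. Contraction (Theorem B.2), Jensen's inequality and (7) give
$$\begin{aligned}
\mathbb E\sup_{h\in\mathcal C_a}\Big|\sum_{i\in I}\epsilon_i\varphi_h(Z_i)\Big|
&\le2\,\mathbb E\sup_{h\in\mathcal C_a}\Big|h\Big(\sum_{i\in I}\epsilon_iL_iX_i\Big)\Big|
\le8\sqrt t\,\Big(\mathbb E\sum_{i\in I}L_i^2\lambda_a(X_i)\Big)^{1/2}\\
&\le8s\sqrt{tn\,Q(\lambda_a\wedge1)}\le8sr\sqrt{8n(d+t)} .
\end{aligned}$$

*Points of large leverage.* Let $N:=\big(\sum_{i\notin I}L_i^2\big)^{1/2}$. By (7),
$$\mathbb EN\le s\sqrt{n\,Q\{\lambda_a>1\}}\le sr\sqrt{8n(d+t)/t}.$$
It is therefore enough to bound the contribution of these points, given $Z_{1:n}$, by $C\sqrt t\,N$.

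In case 2, (6) and Cauchy–Schwarz give
$$\sum_{i\notin I}|\varphi_h(Z_i)|\le N\sqrt{nr^2}\le N\sqrt t\qquad(h\in\mathcal C_a).$$

In case 1, use the Jordan decomposition to write $\varphi(Z_i,\cdot)=\varphi_i^+-\varphi_i^-$. Here the $\varphi_i^\pm$ are continuous, nondecreasing, zero at the origin and bounded by $L_i$ in absolute value. A condition $\varphi_i^\pm(h(X_i))>u$ is equivalent to $h(X_i)>u'$ for some $u'\in[-\infty,\infty]$. Hence each of the two classes
$$\{i\mapsto\varphi_i^\pm(h(X_i)):h\in V\}$$
has pseudo-dimension at most that of $V$, which is $d$. The last part of Theorem B.2 bounds their Rademacher averages over $i\notin I$ by $C\sqrt d\,N\le C\sqrt t\,N$. ∎

## Appendix B. Classical inequalities for empirical processes

The first result is the Klein–Rio version of Talagrand's inequality. It does not require identical distributions.

**Theorem B.1** ([11, Theorem 1.1]). *Let $Z_1,\dots,Z_n$ be independent. Let $\mathcal G$ be a countable set of $n$-tuples $(g_1,\dots,g_n)$ of measurable functions with $|g_i|\le M$ and $\mathbb Eg_i(Z_i)=0$. Put*
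$$W:=\sup_{\mathcal G}\Big|\sum_ig_i(Z_i)\Big|,\qquad v:=2M\,\mathbb EW+\sup_{\mathcal G}\sum_i\mathbb Eg_i(Z_i)^2 .$$
*For every $u>0$, the probability that $W\ge\mathbb EW+u$ is bounded by each of*
$$\exp\Big(-\frac{u^2}{2v+3Mu}\Big)\qquad\text{and}\qquad\exp\Big(-\frac u{4M}\ln\Big(1+2\ln\Big(1+\frac{Mu}v\Big)\Big)\Big).$$

The pseudo-dimension of a class of real functions is the VC dimension of its family of subgraphs. Below, the $\epsilon_i$ are independent random signs.

**Theorem B.2.**

1. (Symmetrization; [13, Lemma 6.3].) *For independent $Z_i$ and a countable uniformly bounded class $\mathcal G$,*
$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_i\big(g(Z_i)-\mathbb Eg(Z_i)\big)\Big|\le2\,\mathbb E\sup_{g\in\mathcal G}\Big|\sum_i\epsilon_ig(Z_i)\Big|.$$
2. (Contraction; [13, Theorem 4.12].) *If $T\subset\mathbb R^n$ is bounded and the $\phi_i$ are $1$-Lipschitz with $\phi_i(0)=0$, then*
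$$\mathbb E\sup_{u\in T}\Big|\sum_i\epsilon_i\phi_i(u_i)\Big|\le2\,\mathbb E\sup_{u\in T}\Big|\sum_i\epsilon_iu_i\Big|.$$
3. (Entropy bound; [22, Theorem 2.6.7 and Corollary 2.2.8].) *Suppose that $T\subset\mathbb R^n$, viewed as a class of functions of the index $i$, has pseudo-dimension at most $d$, where $d\ge1$. If $|u_i|\le L_i$ for all $u\in T$ and all $i$, then*
$$\mathbb E\sup_{u\in T}\Big|\sum_i\epsilon_iu_i\Big|\le C\Big(d\sum_iL_i^2\Big)^{1/2}.$$

## Appendix C. The lower bound for a given design

*Proof of Theorem 3.2.* By scaling, take $\sigma=1$, so that the loss is $\rho_Q(\widehat f-f^\star)^2$. It suffices to obtain each of the three terms separately.

**First step: contamination and confidence.** Fix $\bar q\in(0,1/2]$. By rescaling a nonzero element of $V$, we find $h$ such that $q:=h^2/(1+h^2)$ has $Qq=\bar q$. Note that $\rho_Q(h)^2\ge\bar q$.

Under $P_0$, let $Y=0$. Under $P_1$, let $Y=\beta\,h(X)/q(X)$, where, given $X$, the variable $\beta$ is Bernoulli with parameter $q(X)$. Under $P_1$ the conditional mean of $Y$ is $h(X)$ and its conditional variance is $1$. Both laws therefore belong to $\mathcal P(V,1)$.

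Generate the two samples with the same covariates. On the event $\Omega:=\{\sum_i\beta_i\le\varepsilon n\}$, the adversary resets the nonzero responses of the second sample to zero, so the two samples coincide. By the triangle inequality, on $\Omega$ the loss is at least $\bar q/4$ for one of the two regression functions. Hence, under one of the two laws, the loss is at least $\bar q/4$ with probability at least $\mathbb P(\Omega)/2$.

The variable $\sum_i\beta_i$ is binomial with parameters $n$ and $\bar q$. We make two choices of $\bar q$.

- If $\varepsilon>0$ and $\bar q=\varepsilon/2$, Markov's inequality gives $\mathbb P(\Omega)\ge1/2$.
- If $\bar q=\frac12\wedge\big(1-(3\alpha)^{1/n}\big)$, then $\mathbb P(\Omega)\ge(1-\bar q)^n\ge3\alpha$, and $\bar q\ge c\,\big(1\wedge\frac{\ln(1/\alpha)}n\big)$.

In both cases $\mathbb P(\Omega)/2>\alpha$.

**Second step: the leverage of a new point.** The rest of the proof adapts Mourtada's lower bound for the expected $L^2$ risk [18]. Let $a=X_{1:n}$ and
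$$\Lambda:=Q\Big(\frac{\lambda_a}{1+\lambda_a}\Big).$$
By nondegeneracy, equality holds in (5), so $\mathbb E\Lambda=d/(n+1)$.

To bound the second moment, take $n+2$ independent draws from $Q$. Let $H_i$ be the diagonal entries of their projector, as in §2.3. Let $H_i^{(j)}$ be the corresponding entries after point $j$ is deleted. By exchangeability,
$$(n+1)(n+2)\,\mathbb E\Lambda^2=\mathbb E\sum_{i\ne j}H_i^{(j)}H_j^{(i)} .$$

If $H_j\le1/2$, deleting point $j$ at most halves $\sum_lh(X_l)^2$ for every $h$, so $H_i^{(j)}\le2H_i$. Pairs with $H_i\vee H_j\le1/2$ thus contribute at most $4d^2$.

At most $2d$ indices have $H_j>1/2$. For each of them, $\sum_{i\ne j}H_i^{(j)}H_j^{(i)}\le d$. The remaining pairs thus contribute at most $4d^2$ as well.

Hence $\mathbb E\Lambda^2\le8(\mathbb E\Lambda)^2$, and the Paley–Zygmund inequality gives
$$\mathbb P\Big\{\Lambda>\frac d{2(n+1)}\Big\}\ge\frac1{32}. \tag{16}$$

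**Final step: the dimension term.** Take standard Gaussian noise and no contamination. Give the coefficients of $f^\star$ the prior $N(0,\kappa I_d)$. Given the data, $f^\star(x)$ is Gaussian with variance
$$v_\kappa(x)=x^{\mathsf T}\Big(\kappa^{-1}I_d+\sum_iX_iX_i^{\mathsf T}\Big)^{-1}x,$$
which increases to $\lambda_a(x)$ as $\kappa\to\infty$. Let $\Lambda_\kappa:=Q\big(v_\kappa/(1+v_\kappa)\big)$. By (16) and monotone convergence, we can fix $\kappa$ so that $\Lambda_\kappa\ge d/(4n)$ with probability at least $1/33$.

Define
$$W:=Q\Big[\frac{v_\kappa}{1+v_\kappa}\,\mathbf 1\big\{(\widehat f-f^\star)^2\ge v_\kappa/4\big\}\Big]\in[0,\Lambda_\kappa].$$
A Gaussian variable lies at least half a standard deviation away from any fixed number with probability at least $1/2$. So the posterior mean of $W$ is at least $\Lambda_\kappa/2$, and $W\ge\Lambda_\kappa/4$ with posterior probability at least $1/3$.

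Finally, $\rho_Q(\widehat f-f^\star)^2\ge W/4$. Averaged over the prior, the loss is therefore at least $d/(64n)$ with probability at least $1/99>\alpha$. The same must then hold for some fixed $f^\star\in V$. ∎
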